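\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\B{\mathcal{B}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Id}{Id}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1}}

\title{Lagrangian controllability of a Stokes fluid by a time-independent control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Lagrangian controllability of the stationary Stokes equation when the boundary control is not allowed to depend on time. In a smooth bounded three-dimensional domain, we show that the flow of any smooth, compactly supported, time-independent, divergence-free field is a uniform limit, on compact sets of positions and times, of flows of steady Stokes solutions driven from an arbitrary open part of the boundary. As a consequence, a single steady control can carry a smooth ball of fluid uniformly close to any disjoint ball of the same volume. It can also realize any measure-preserving rearrangement up to a small error in the mean. The approximation of flows fails in dimension two, and it fails in the $C^1$ topology.
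\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega$ be a smooth bounded connected open subset of $\R^N$, and let $\Sigma$ be a nonempty open subset of $\partial\Omega$. We are interested in the motion of the particles of a very viscous fluid whose velocity $u$ and pressure $p$ solve
\begin{subequations}\label{eq:stokes}
\begin{gather}
-\Delta u+\nabla p=0\ \text{ in }\Omega, \label{eq:stokes.1}\\
\Div u=0\ \text{ in }\Omega, \label{eq:stokes.2}\\
u=0\ \text{ on }\partial\Omega\setminus\Sigma.
\end{gather}
\end{subequations}
The control is the value of $u$ on $\Sigma$. Unless otherwise stated, $N=3$.

Glass and Horsin \cite{GH16} proved that this system is approximately controllable in the Lagrangian sense: a smooth Jordan surface of particles can be brought, inside $\Omega$, arbitrarily close in $C^k$ to any isotopic surface enclosing the same volume. Their equation is stationary, but their solution is not. The control changes at each instant, so that on the moving surface $u$ stays close to a divergence-free model field. We ask what remains when the control is set once and for all. This leads to two questions.

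\medskip
The first one concerns approximation. Given a time-independent divergence-free field $X$, is there a solution of \eqref{eq:stokes} whose trajectories all remain close to those of $X$? A Runge theorem such as the one in \cite{GH16} does not apply here. A moving surface sweeps an open set, and on an open set a limit of Stokes solutions is a Stokes solution. In general, therefore, $u$ cannot be close to $X$, even as a distribution. We prove that in dimension three the answer is nevertheless positive for every smooth compactly supported $X$. The difference $u-X$ is very large, but up to a small error it consists of swirls inside thin tubes, which hardly displace the particles.

\medskip
The second question is that of controllability. Can one steady solution of \eqref{eq:stokes} send a given patch of fluid close to a given target? Once the first question is settled, the Stokes equation plays no further role, and it is enough to construct an autonomous incompressible flow doing so. We obtain a uniform result when the patch and the target are disjoint balls, and a result in the mean with no geometric assumption.

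\medskip
Approximate Lagrangian controllability is known for several other models: the Euler equation \cite{GH10,GH12}, and the Navier--Stokes equation with Navier conditions \cite{LSZ}, in perforated domains \cite{HLS}, or with a finite-dimensional force \cite{Ner}. All these works use time-dependent controls. The closest result with a stationary control that we know of is due to Ammari, Hmidi and Yang \cite{AHY}, who steer finitely many planar point vortices near disjoint arcs. In that problem the velocity has to be prescribed only along curves, so that Runge approximation can be used.

Steady flows are also known to have rich dynamics. Steady Stokes flows may have chaotic streamlines \cite{BM}. Beltrami fields have periodic orbits of any link type \cite{EP}, and their rescaled Poincar\'e maps approximate all area-preserving diffeomorphisms of the disc \cite{BFP}. Convex integration gives H\"older continuous steady Euler flows which are topologically conjugate to a given incompressible flow \cite{EPP}. To our knowledge, the approximation of an arbitrary incompressible flow by smooth steady Stokes flows, for all particles and with no change of space or time variable, has not been considered before.

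\section{Main results}

We write $\phi^u_t$ for the flow of a time-independent vector field $u$, and $|E|$ for the volume of a set $E$. Since \eqref{eq:stokes} is linear, it is no restriction to work on the time interval $[0,1]$.

\begin{definition}
A field $u\in C^\infty(\overline\Omega;\R^3)$ is \emph{admissible} if it solves \eqref{eq:stokes} for some $p$. It \emph{keeps $K$ in $\Omega$} if $\phi^u_t(x)$ is defined and belongs to $\Omega$ for all $x\in K$ and $t\in[0,1]$.
\end{definition}

Our first result is a Runge theorem for flows, in which the field to be imitated need not solve the Stokes equation.

\begin{theorem}\label{th:flow}
Let $X\in C_c^\infty(\Omega;\R^3)$ be divergence-free, let $K\subset\Omega$ be compact and let $\eps>0$. There is an admissible field $u$ which keeps $K$ in $\Omega$ and satisfies
\[
|\phi^u_t(x)-\phi^X_t(x)|\le\eps\qquad\text{for all }x\in K,\ t\in[0,1].
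\]
\end{theorem}

To state the applications to control, we fix some vocabulary.

\begin{definition}
A \emph{smooth ball} is the image of the closed unit ball under a smooth embedding into $\R^3$. A \emph{conservative embedding} of a compact set is a smooth embedding of a neighborhood of this set into $\R^3$ with Jacobian equal to $1$.
\end{definition}

Given two smooth balls of equal volume, there is always a conservative embedding of the first onto the second. One takes the diffeomorphism given by \cite{DM}, extends it, and adjusts the Jacobian of the extension along the exterior normals.

\begin{theorem}\label{th:unif}
Let $B_0,B_1\subset\Omega$ be disjoint smooth balls of the same volume, and let $f$ be any conservative embedding of $B_0$ with $f(B_0)=B_1$. For every $\eps>0$ there is an admissible field $u$ which keeps $B_0$ in $\Omega$ and satisfies
\[
\sup_{B_0}|\phi^u_1-f|\le\eps .
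\]
In particular the Jordan surfaces $\phi_1^u(\partial B_0)$ and $\partial B_1$ have parameterizations at distance at most $\eps$ in $C^0(\mathbb S^2)$.
\end{theorem}

\begin{theorem}\label{th:mean}
Let $f:\Omega\to\Omega$ be a measurable map preserving Lebesgue measure, let $K\subset\Omega$ be compact and let $\eps>0$. There is an admissible field $u$ which keeps $K$ in $\Omega$ and satisfies
\[
\|\phi^u_1-f\|_{L^1(K)}\le\eps .
\]
Likewise, if $E,E'\subset K$ are measurable sets of the same volume, there is an admissible field $u$ which keeps $K$ in $\Omega$ and satisfies $|\phi^u_1(E)\,\triangle\,E'|\le\eps$.
\end{theorem}

The next statement accounts for the topology and the dimension in Theorem~\ref{th:flow}, and for the disjointness in Theorem~\ref{th:unif}.

\begin{proposition}\label{prop:sharp}
Let $X\in C_c^\infty(\Omega;\R^N)$, and let $u_n$ be solutions of \eqref{eq:stokes.1}--\eqref{eq:stokes.2} such that $\phi^{u_n}_t(x)\to\phi^X_t(x)$ uniformly on compact subsets of $[0,1]\times\Omega$.
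\begin{enumerate}
\item[(i)] If $D_x\phi^{u_n}_t$ also converges uniformly on these sets, then $X=0$.
\item[(ii)] If $N=2$, then $X=0$.
\end{enumerate}
Furthermore, when $N=3$:
\begin{enumerate}
\item[(iii)] Every smooth ball $B\subset\Omega$ has a conservative embedding into $\Omega$ which is not a uniform limit on $B$ of time-one maps of smooth autonomous fields keeping $B$ in $\Omega$.
\end{enumerate}
\end{proposition}

\begin{remark}
Proposition~\ref{prop:sharp} concerns individual particles. We do not decide whether a steady control can approximate the mere shape of the target in $C^k$, as the time-dependent controls of \cite{GH16} do. Our proofs also give no bound on the size of the control.
\end{remark}

\section{Pushing a source along a tube}

This section contains the main construction, Proposition~\ref{prop:key}. We denote the supremum norm by $\|\cdot\|$.

\subsection{Sources and swirls}
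For a bounded, compactly supported vector field $G$, which we call a \emph{source}, let
\[
\B G:=\curl\Delta^{-1}G,
\]
where $\Delta^{-1}$ is the convolution with $-1/(4\pi|x|)$. The field $\B G$ is divergence-free, and it is harmonic outside $\supp G$. Hence it solves the Stokes equation there, with $p=0$. The kernel of $\B$ is $O(|x|^{-2})$, so its translates form a bounded subset of $L^{4/3}$ and a relatively compact subset of $L^1$ of any ball. For sources supported in a fixed ball we therefore have
\begin{equation}\label{eq:B}
\|\B G\|\le C\|G\|_{L^4},\qquad\text{and}\qquad \|\B G_n\|\to0\ \text{ if }\ G_n\overset{*}{\rightharpoonup}0\text{ in }L^\infty .
\end{equation}
For $H\in C_c^\infty(\R^3)$ and $c\in\R^3$, one has $\Delta(\nabla H\times(x-c))=\nabla\Delta H\times(x-c)=\curl((x-c)\Delta H)$. Thus
\begin{equation}\label{eq:swirl}
\B\big((x-c)\Delta H\big)=\nabla H\times(x-c).
\end{equation}
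These are the toroidal fields of Lamb's classical solution \cite{Lamb}. However large $H$ may be, they are tangent to the spheres centered at $c$.

The functions $H$ will come from the following form of Runge's theorem, proved by the duality argument of Lax and Malgrange \cite{Lax56,Mal}.

\begin{lemma}\label{lem:runge}
Let $O\subset\R^3$ be bounded, open and connected, let $O'\subset O$ be open and nonempty, and let $g\in C_c^\infty(O)$. Then $\|g+\Delta H\|_{L^4(O\setminus O')}$ can be made arbitrarily small with $H\in C_c^\infty(O)$.
\end{lemma}

\begin{proof}
Let $v\in L^{4/3}(O\setminus O')$ be orthogonal to all such $\Delta H$. Its extension by zero is harmonic in $O$ and vanishes in $O'$, so $v=0$. We conclude by the Hahn--Banach theorem.
\end{proof}

\subsection{Bundles of tubes}
A \emph{box} is a diffeomorphism $\Psi:D\times I\to U\subset\R^3$, where $D\subset\R^2$ is open (not necessarily connected) and $I$ is an open interval. We write $(a,r)=\Psi^{-1}(x)$ and $\sigma_b(r)=\Psi(b,r)$.

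Given an integer $m\ge1$ and $w>0$, let
\[
\Lambda_j:=3w\big((j+m\Z)\times\Z\big),\qquad 0\le j<m.
\]
The discs of radius $w$ centered at the points of $\bigcup_j\Lambda_j$ are disjoint. Let $\mu$ be a smooth function, compactly supported in the open unit disc, with integral $9m$, and put $\mu_b:=\mu((a-b)/w)$. Each sum $\sum_{b\in\Lambda_j}\mu_b$ is a fixed periodic function of $a/w$ with mean value $1$. Hence, for every $G\in C_c(U)$ and every $j$,
\begin{equation}\label{eq:weak}
\sum_{b\in\Lambda_j}\mu_b\,G\overset{*}{\rightharpoonup}G\quad\text{in }L^\infty\text{ as }w\to0 .
\end{equation}
The support of $\mu$ can be as small as we wish, provided that it is chosen before $w$.

\begin{lemma}\label{lem:glue}
Let $A\subset D$ be compact, $\zeta\in C_c^\infty(I;[0,1])$ and $w_0>0$ small. For $b\in A$, let $F_b$ be a smooth scalar or vector function defined near $\{|a-b|\le w_0,\ r\in\supp\zeta\}$. Assume that $F_b$ vanishes on $\sigma_b$ and is bounded in $C^2$ on this set, uniformly in $b$.

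Then for every $\beta>0$ there is a smooth function $\chi$ with values in $[0,1]$, compactly supported in the open unit disc and equal to $1$ on some disc $\{|z|\le\theta\}$, with the following property. For all small $w$ and all $b\in A$, setting $\chi_b:=\chi((a-b)/w)$ and $\widehat F_b:=\chi_b\,\zeta(r)F_b$, we have
\[
|\widehat F_b|\le\beta,\qquad \big|D\widehat F_b-\chi_b\,\zeta(r)\,DF_b(\sigma_b(r))\big|\le\beta .
\]
One function $\chi$ can serve for finitely many such families.
\end{lemma}

\begin{proof}
We have $|F_b|+|DF_b-DF_b(\sigma_b(r))|\le C|a-b|$. Both quantities to be estimated are therefore at most $Cw+C\sup_z|z||\nabla\chi(z)|$, with $C$ independent of $\chi$, $w$ and $b$. The supremum is as small as we like if $\chi$ is a slowly varying function of $\log|z|$.
\end{proof}

\subsection{The transfer of a source}
Let $\tau$ be a smooth function without critical points on $U$. We call $(U,\tau)$ a \emph{gradient box} if $U$ is the image of a box with $r=\tau$ and $\partial_r\Psi=\nabla\tau/|\nabla\tau|^2$.

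The example we need is a thin round tube about an embedded arc $\Gamma$, parameterized by arclength, where $\tau(x)$ is the parameter of the point of $\Gamma$ nearest to $x$. There one takes $\Psi(a,r)=\Gamma(r)+a_1n_1(r)+a_2n_2(r)$, with an orthonormal normal frame such that $n_1'$ and $n_2'$ are parallel to $\Gamma'$.

If $(U,\tau)$ is a gradient box, $T-\tau\in C_c^\infty(U)$ and $\nabla T\cdot\nabla\tau>0$, then $(U,T)$ is a gradient box with the same $D$ and $I$. Indeed, the two gradients agree outside a compact set $\Psi(A\times[r_1,r_2])$. The gradient lines of $T$ cannot stay in this set, nor leave it laterally. Since $\tau$ increases along them, they cross it from bottom to top.

\begin{proposition}\label{prop:key}
Let $(U,\tau)$ be a bounded gradient box in which $\nabla\tau$ is Lipschitz and bounded away from zero. Let $G\in C_c^\infty(U;\R^3)$, $s\in I$ and $\eps>0$. There exist $W,G'\in C_c^\infty(U;\R^3)$ and a function $T$ with $T-\tau\in C_c^\infty(U)$ such that
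\begin{gather}
\supp G'\subset\{\tau>s\},\qquad \|\B G'-\B G-W\|\le\eps,\label{eq:key1}\\
\|T-\tau\|\le\eps,\qquad\|\nabla T-\nabla\tau\|\le\eps,\qquad \|W\cdot\nabla T\|\le\eps.\label{eq:key2}
\end{gather}
\end{proposition}

Thus the source can be moved to the end of the tube at the price of a field $W$ which produces almost no motion along the tube.

The difficulty comes from the bending of the tube. By \eqref{eq:swirl} and Lemma~\ref{lem:runge}, a source of the form $g(x)(x-c)$ can be moved with a field tangent to the spheres centered at $c$. But these spheres approximate the levels of $\tau$ over a short distance only, so the center has to be changed. The change takes place where $W$ is already very large, and there we cannot afford to tilt the levels of $T$. We shall therefore take new spheres which are almost tangent to the old ones, but of much smaller radius. Their centers lie just behind the source, so that further on their normals line up again with the tube.

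We fix a small $\ell>0$ and put $\lambda:=\ell^2$. In the rest of this section, the constants $C$, those implied by $O(\cdot)$, and the smallness required of $\ell$ depend only on the Lipschitz constant of $\nabla\tau$ and on upper and lower bounds for $|\nabla\tau|$.

\begin{definition}
A triple $(T,W,G)$, with $T-\tau\in C_c^\infty(U)$ and $W,G\in C_c^\infty(U;\R^3)$, is a \emph{configuration at level $t$} if the following two conditions hold.
\begin{enumerate}
\item[(C1)] One has $|\nabla T-\nabla\tau|\le\ell^{1/3}$ in $U$, $\ |\nabla T-\nabla\tau|\le\ell^{1/2}$ in $\{T\ge t-\lambda\}$, and $T=\tau$ in $\{T\ge t+\lambda\}$.
\item[(C2)] For some $\delta\in(0,\lambda/2)$, one has $\supp G\subset\{|T-t|<\delta\}$ and $\supp W\subset\{T<t+\delta\}$. Moreover, unless $W=0$, the gradient lines of $T$ meeting some neighborhood of $\supp G$ are straight segments in $\{|T-t|\le2\delta\}$.
\end{enumerate}
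\end{definition}

\begin{lemma}\label{lem:relay}
Let $\ell$ be small, let $[t-\lambda,t+2\ell]\subset I$, and let $(T,W,G)$ be a configuration at level $t$. For every $\beta>0$ there is a configuration $(T',W',G')$ at level $t':=t+\ell$ such that
\begin{equation}\label{eq:relay}
\|T'-T\|\le\beta,\quad \|W'\cdot\nabla T'-W\cdot\nabla T\|\le\beta,\quad \|(\B G'-W')-(\B G-W)\|\le\beta .
\end{equation}
\end{lemma}

\begin{proof}
We use the coordinates $(a,r)$ of the gradient box $(U,T)$. Thus $r=T$, and the curves $\sigma_b$ are the gradient lines of $T$. Let $A\subset D$ be a compact neighborhood of $a(\supp G)$. If $W\ne0$, we take it so small that $\sigma_b$ is straight on $[t-2\delta,t+2\delta]$ for all $b\in A$.

\step{Step 1. The new centers.}
For $b\in A$, let $e(b)$ be the unit tangent to $\sigma_b$ at $r=t-2\delta$, and set
\[
c(b):=\sigma_b(t-2\delta)-\lambda e(b).
\]
For $r\in[t-2\delta,t'+\lambda]$, let $\alpha(b,r)$ be the angle between $\sigma_b'(r)$ and
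\begin{equation}\label{eq:chord}
\sigma_b(r)-c(b)=\lambda e(b)+\int_{t-2\delta}^r\sigma_b'.
\end{equation}
We claim that $|\sigma_b(r)-c(b)|\ge\lambda$ and that
\begin{equation}\label{eq:angle}
\alpha\le C\ell^{1/2},\qquad \alpha\le C\ell\ \text{ if }r\ge t+\ell/2,\qquad \alpha=0\ \text{ if }r\le t+2\delta\text{ and }W\ne0 .
\end{equation}
Let $v$ be the value of $\nabla\tau/|\nabla\tau|^2$ at $\sigma_b(t)$. By (C1), we have $\sigma_b'=v+O(\ell^{1/2})$ on $[t-\lambda,t+\lambda]$ and $\sigma_b'=v+O(\ell)$ on $[t+\lambda,t+2\ell]$. All the vectors added in \eqref{eq:chord} thus make an angle $O(\ell^{1/2})$ with $v$. This gives the lower bound on the length and the first estimate. For $r\ge t+\ell/2$, the vector \eqref{eq:chord} equals $(r-t)v+O(\ell^2)$, which gives the second one. The third follows from the straightness of $\sigma_b$.

Let $0<\beta_1\le\min(\beta,\lambda/4)$, to be fixed in Step 2. Let $e_1,e_2,e_3$ be the canonical basis, let $e_0:=0$, and define four centers
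\[
c_j(b):=c(b)-\lambda\beta_1e_j,\qquad 0\le j\le3 .
\]
Replacing $c(b)$ by $c_j(b)$ changes the angle $\alpha$ by $O(\beta_1)$. Put $g_j:=G\cdot e_j/(\lambda\beta_1)$ for $j=1,2,3$, and $g_0:=-g_1-g_2-g_3$. Then
\begin{equation}\label{eq:split}
G(x)=\sum_{j=0}^3g_j(x)\,\big(x-c_j(a(x))\big).
\end{equation}

\step{Step 2. The new function.}
The function $r\mapsto|\sigma_b(r)-c_j(b)|$ has a positive derivative on $[t-2\delta,t'+\lambda]$. Composing its inverse with $|x-c_j(b)|$, we get a function $R_{b,j}(x)$ which is radial about $c_j(b)$ and equal to $T$ on $\sigma_b$. Along $\sigma_b$, the vector $\nabla R_{b,j}$ is parallel to $\sigma_b-c_j(b)$, while $\nabla(R_{b,j}-T)$ is orthogonal to $\sigma_b'$, that is, to $\nabla T$. Hence $|\nabla(R_{b,j}-T)|$ is $|\nabla T|$ times the tangent of the angle between $\sigma_b-c_j(b)$ and $\sigma_b'$, and so
\[
|\nabla(R_{b,j}-T)(\sigma_b(r))|\le C(\alpha(b,r)+\beta_1).
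\]
Choose $\zeta$ with values in $[0,1]$, compactly supported in $(t-2\delta,t'+3\lambda/4)$ and equal to $1$ on $[t-\delta,t'+\lambda/2]$. As $A$ is compact, Lemma~\ref{lem:glue} applies to the four families $R_{b,j}-T$, with precision $\beta_1$. It provides $\chi$ and $\theta$.

We use the lattices $\Lambda_j$ with $m=4$. From now on $b$ ranges over the finite set $A\cap\bigcup_j\Lambda_j$, and for $b\in\Lambda_j$ we write $c_b:=c_j(b)$ and $R_b:=R_{b,j}$. Set
\[
T':=T+\sum_b\chi_b\,\zeta(T)\,(R_b-T).
\]
The terms of the sum have disjoint compact supports. For small $w$, on the support of the term of index $b$,
\begin{equation}\label{eq:Tprime}
|T'-T|\le\beta_1,\qquad|\nabla T'-\nabla T|\le C(\alpha(b,r)+\beta_1).
\end{equation}

Let us check (C1) at level $t'$, using \eqref{eq:angle} and \eqref{eq:Tprime}. The modification is supported in $\{T\ge t-\lambda\}$, where we now have $|\nabla T'-\nabla\tau|\le C\ell^{1/2}\le\ell^{1/3}$. If $T'\ge t'-\lambda$, then $T>t+\ell/2$, so that $\nabla T=\nabla\tau$ and $|\nabla T'-\nabla\tau|\le C\ell\le\ell^{1/2}$. If $T'\ge t'+\lambda$, then $T\ge t'+3\lambda/4$, so that $T'=T=\tau$.

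On $\supp W$ we have $r<t+\delta$, hence $|\nabla T'-\nabla T|\le C\beta_1$ by the last part of \eqref{eq:angle}. We fix $\beta_1$ so that $C\beta_1\|W\|\le\beta$. Then
\begin{equation}\label{eq:oldW}
\|W\cdot(\nabla T'-\nabla T)\|\le\beta .
\end{equation}

\step{Step 3. The new source.}
The open sets
\[
O_b:=\{|a-b|<\theta w,\ \ t-\delta<r<t'+\lambda/2\}
\]
are connected and disjoint, and $T'=R_b$ in $O_b$. Take $\mu$ supported in $\{|z|<\theta\}$, and for $b\in\Lambda_j$ put $g_b:=\mu_bg_j\in C_c^\infty(O_b)$. By \eqref{eq:weak}, \eqref{eq:split} and the continuity of $c$, the source $G_w:=\sum_bg_b\,(x-c_b)$ tends weakly-$*$ to $G$ as $w\to0$. Using \eqref{eq:B}, we fix $w$ so small that Step 2 applies and
\begin{equation}\label{eq:Gw}
\|\B G_w-\B G\|\le\beta/2 .
\end{equation}
The open set $O_b':=O_b\cap\{T'>t'+\lambda/4\}$ contains $\sigma_b(t'+\lambda/3)$. Lemma~\ref{lem:runge} gives $H_b\in C_c^\infty(O_b)$ with
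\begin{equation}\label{eq:Hb}
\|g_b+\Delta H_b\|_{L^4(O_b\setminus O_b')}\le\beta_2,
\end{equation}
where $\beta_2>0$ is as small as we like.

Next, choose $\delta'\in(0,\lambda/4)$ so small that, for each $b$, the gradient lines of $T'$ issued from a neighborhood of $\supp H_b$ remain in $O_b$ as long as $T'$ varies by at most $3\delta'$. Let $\omega$ be a smooth function of $T'$ with values in $[0,1]$, equal to $1$ for $T'\le t'-\delta'/2$ and to $0$ for $T'\ge t'+\delta'/2$. We define
\[
W':=W+\sum_b\nabla(\omega H_b)\times(x-c_b),\qquad
G':=\sum_b\big(\Delta(\omega H_b)-\omega\Delta H_b\big)(x-c_b).
\]

\step{Conclusion.}
The support of $G'$ lies in $\bigcup_b\supp H_b\cap\{|T'-t'|\le\delta'/2\}$, and that of $W'$ lies in $\{T'\le t'+\delta'/2\}$. In $O_b$ the gradient lines of $T'$ are rays issued from $c_b$. So (C2) holds at level $t'$, with $\delta'$.

The first inequality in \eqref{eq:relay} follows from \eqref{eq:Tprime}. Since $T'$ is radial about $c_b$ in $O_b$, we have $(W'-W)\cdot\nabla T'=0$, and the second inequality is \eqref{eq:oldW}. Finally $\omega g_b=g_b$, so \eqref{eq:swirl} yields
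\[
\B G'-(W'-W)=\B G_w-\sum_b\B\big(\omega\,(g_b+\Delta H_b)(x-c_b)\big).
\]
As $\omega=0$ in $O_b'$, \eqref{eq:B} and \eqref{eq:Hb} show that the last sum is bounded by $\beta/2$ if $\beta_2$ is small enough, whatever $\delta'$ is. With \eqref{eq:Gw}, this gives the third inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Increasing $s$ if necessary, we may assume that $\tau(\supp G)\subset[s_0,s]\subset I$. Fix $\ell$ as in Lemma~\ref{lem:relay}, with $\ell^{1/3}\le\eps$ and $[s_0-\ell,s+3\ell]\subset I$. By a partition of unity, write $G=\sum_{j=0}^{m-1}G_j$, where $\supp G_j\subset\{|\tau-t_j|<\lambda/4\}$ and $t_j\in[s_0,s]$.

In the coordinates of the box $(U,\tau)$, let $\widetilde G_j:=\sum_{b\in\Lambda_j}\mu_bG_j$. By \eqref{eq:B} and \eqref{eq:weak}, we have $\|\B G-\sum_j\B\widetilde G_j\|\le\eps/2$ for small $w$. The source $\widetilde G_j$ has compact support in
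\[
U_j:=\{x\in U:\ \operatorname{dist}(a(x),\Lambda_j)<w\}.
\]
The $(U_j,\tau)$ are disjoint gradient boxes, in which Lemma~\ref{lem:relay} holds with the same $\ell$.

In $U_j$, the triple $(\tau,0,\widetilde G_j)$ is a configuration at level $t_j$. We apply Lemma~\ref{lem:relay} repeatedly until the level exceeds $s+\ell$, and call the result $(T_j,W_j,G_j')$. We take $\beta$ so small that its product with the total number of applications is at most $\min(\eps,\ell)/2$. Then
\[
T:=\tau+\sum_j(T_j-\tau),\qquad W:=\sum_jW_j,\qquad G':=\sum_jG_j'
\]
satisfy the estimates in \eqref{eq:key1} and \eqref{eq:key2}, by \eqref{eq:relay} and (C1). On $\supp G'$ we have $T>s+\ell-\lambda/2$, hence $\tau>s$.
\end{proof}

\section{Proof of Theorem~\ref{th:flow}}

Since $X$ is divergence-free with compact support, $X=\B(-\curl X)$. We shall evacuate this source through $\Sigma$, along tubes which nearly follow the orbits of $X$. The trajectories will then be estimated by means of a map $P$ which collapses each tube onto its axis.

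Fix a compact neighborhood $K'\subset\Omega$ of $\bigcup_{t\in[0,1]}\phi^X_t(K)$, and let $\eta\in(0,1)$. In this section, $C$ denotes constants which depend on $\Omega$, $\Sigma$, $X$ and $K'$, but not on $\eta$.

\step{Step 1. Routes to $\Sigma$.}
Let $\Sigma_+$ be a smooth open coordinate disc of $\partial\Omega$ with closure in $\Sigma$. Let $g\in C^\infty(\partial\Omega)$ be positive in $\Sigma_+$ and zero elsewhere, with integral $|\Omega|$. Solve $\Delta h=1$ in $\Omega$, $\partial_nh=g$ on $\partial\Omega$, and extend $\nabla h$ to a field $Y\in C_c^\infty(\R^3;\R^3)$. The field
\[
V:=X+\eta Y
\]
satisfies $\Div V=\eta$ in $\Omega$ and $V\cdot n=\eta g\ge0$ on $\partial\Omega$. In particular $\R^3\setminus\Omega$ and its interior are forward invariant under $\phi^V$. An orbit therefore meets $\Sigma_+$ at most once, and it does so transversally. Identifying $\Sigma_+$ with a disc $D\subset\R^2$, we obtain a box
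\[
\Psi:D\times\R\to U,\qquad\Psi(a,r):=\phi^V_r(a).
\]
The point $\Psi(a,r)$ lies in $\Omega$ if $r<0$, and outside $\overline\Omega$ if $r>0$.

The set $U$ contains almost every point of $\Omega$. Indeed, the points whose orbit stays in $\Omega$ during $[0,t]$ form a set of volume at most $e^{-\eta t}|\Omega|$, so almost every orbit reaches $\partial\Omega$. It cannot do so first at a point outside $\overline{\Sigma_+}$, since $V$ is tangent to $\partial\Omega$ near such a point. Finally, the orbits through the curve $\partial\Sigma_+$ form a null set.

Multiplying $-\curl X$ by a suitable cutoff function and using \eqref{eq:B}, we thus find $G\in C_c^\infty(U\cap\Omega;\R^3)$ with
\begin{equation}\label{eq:GX}
\|\B G-X\|\le\eta .
\end{equation}
Let $A\subset D$ be a compact neighborhood of $a(\supp G)$, and choose $L$ such that $-L\le r\le0$ on $\supp G$.

\step{Step 2. Collapsing the tubes.}
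For $b\in A$, let $\Gamma_b$ be the arclength parameterization of the embedded arc $\sigma_b([-L-4,4])$, oriented by $V$. Let $\Gamma_b(\tau_b(x))$ be the point of this arc nearest to $x$. By compactness, $\tau_b$ is smooth in a neighborhood of $\sigma_b([-L-3,3])$ of uniform size, with uniform bounds. The map $F_b(x):=\Gamma_b(\tau_b(x))-x$ vanishes on $\sigma_b$, where $-DF_b$ is the orthogonal projection onto $V^\perp$.

Apply Lemma~\ref{lem:glue} to this family, with $\zeta$ supported in $(-L-3,3)$ and equal to $1$ on $[-L-2,2]$, and with $\beta$ small compared with $\eta$. Take $m=1$ and let $b$ range over $A\cap\Lambda_0$. For all small $w$, the smooth map $P_0:=\Id+\sum_b\widehat F_b$ of $\R^3$ satisfies
\begin{equation}\label{eq:P0}
\|P_0-\Id\|\le\eta,\qquad\|DP_0\|\le2,\qquad\|DP_0\,V-V\|\le\eta .
\end{equation}
For the last bound we used that $DF_b(\sigma_b(r))$ annihilates $V(\sigma_b(r))$, which differs from $V(x)$ by $O(w)$.

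Let $U_b$ be the round tube of radius $\rho w$ about $\sigma_b((-L-1,1))$, that is, the union of the open normal discs of this radius. The map $\Psi$ is bi-Lipschitz on compact sets. We can therefore fix $\rho>0$, and then $\theta'\in(0,1)$, so that for all small $w$ and all $b$,
\[
\{|a-b|\le\theta'w,\ -L\le r\le0\}\ \subset\ U_b\ \subset\ \{|a-b|<\theta w,\ -L-2<r<2\}.
\]
The tubes $U_b$ are disjoint, and $P_0=\Gamma_b\circ\tau_b$ in $U_b$. Take $\mu$ supported in $\{|z|<\theta'\}$. Then $G_b:=\mu_bG$ has compact support in $U_b$, and by \eqref{eq:B} and \eqref{eq:weak},
\begin{equation}\label{eq:Gb}
\Big\|\sum_b\B G_b-\B G\Big\|\le\eta
\end{equation}
for small $w$. Let $s_b:=\tau_b(\sigma_b(1/2))$. We fix $w$ so small that all the above holds, that each $(U_b,\tau_b)$ satisfies the assumptions of Proposition~\ref{prop:key}, and that $U_b\cap\{\tau_b>s_b\}$ does not meet $\overline\Omega$.

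\step{Step 3. Evacuating the sources.}
Apply Proposition~\ref{prop:key} in each $U_b$ to $G_b$ and $s_b$, with a precision $\eps'$. We obtain $T_b$, $W_b$ and $G_b'$. Define
\[
u_0:=\sum_b\B G_b',\qquad W:=\sum_bW_b,\qquad
P:=\begin{cases}\Gamma_b\circ T_b&\text{in each }U_b,\\ P_0&\text{elsewhere.}\end{cases}
\]
The field $u_0$ is harmonic and divergence-free in a neighborhood of $\overline\Omega$. The map $P$ is smooth, because $T_b-\tau_b$ has compact support in $U_b$, and it tends to $P_0$ in $C^1$ as $\eps'\to0$. In $U_b$ we have $|DP\,W|=|W_b\cdot\nabla T_b|\le\eps'$. For $\eps'$ small enough, \eqref{eq:GX}, \eqref{eq:P0} and \eqref{eq:Gb} therefore give
\begin{gather}
u_0=X+W+Z_0,\qquad\|Z_0\|\le3\eta,\label{eq:u0}\\
\|P-\Id\|\le2\eta,\qquad\|DP\|\le3,\qquad\|DP\,V-V\|\le2\eta,\qquad\|DP\,W\|\le\eta.\label{eq:P}
\end{gather}

\step{Step 4. The boundary condition.}
Let $\psi\in C^\infty(\partial\Omega;[0,1])$ be equal to $1$ on $\partial\Omega\setminus\Sigma$ and to $0$ on $\overline{\Sigma_+}$. Since $U\cap\partial\Omega=\Sigma_+$, we have $\psi u_0=\psi Z_0$ on $\partial\Omega$. The boundary datum
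\[
d:=\psi Z_0-\frac{g\,n}{|\Omega|}\int_{\partial\Omega}\psi Z_0\cdot n\,d\sigma
\]
is smooth, has zero flux, equals $u_0$ on $\partial\Omega\setminus\Sigma$, and satisfies $\|d\|\le C\eta$. Let $z\in C^\infty(\overline\Omega;\R^3)$ solve \eqref{eq:stokes.1}--\eqref{eq:stokes.2} with $z=d$ on $\partial\Omega$. Then $u:=u_0-z$ is admissible.

To estimate $z$, solve $-\Delta v+\nabla q=z$, $\Div v=0$ in $\Omega$, with $v=0$ on $\partial\Omega$ and $\int_\Omega q=0$. One has $\|v\|_{H^2}+\|q\|_{H^1}\le C\|z\|_{L^2}$, see \cite[Chapter I]{Temam}. Hence
\[
\|z\|_{L^2}^2=\int_{\partial\Omega}d\cdot(qn-\partial_nv)\,d\sigma\le C\eta\|z\|_{L^2}.
\]
As $\Delta^2z=0$, interior estimates give $|z|\le C\eta$ on $K'$.

\step{Conclusion.}
We have $u=V-\eta Y+W+Z_0-z$. By \eqref{eq:u0} and \eqref{eq:P}, and since $X$ is Lipschitz,
\[
|DP\,u-X\circ P|\le C\eta\quad\text{on }K'.
\]
Let $x\in K$. As long as $\phi^u_t(x)$ remains in $K'$, the curve $y(t):=P(\phi^u_t(x))$ satisfies $|y'-X(y)|\le C\eta$, and $|y(0)-x|\le2\eta$. Gronwall's lemma and the first bound in \eqref{eq:P} give
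\[
|\phi^u_t(x)-\phi^X_t(x)|\le C\eta
\]
for these $t\in[0,1]$. If $\eta$ is small, this prevents the trajectory from reaching $\partial K'$, and the right-hand side is at most $\eps$. Theorem~\ref{th:flow} is proved. \qed

\begin{remark}
The last argument applies to $u_0$ as well as to $u$. When $\Omega$ is a round ball, $u_0$ is the limit in $C^1(\overline\Omega)$ of its Taylor polynomials at the center. So if no boundary condition is imposed, the approximating fields can be taken divergence-free with harmonic polynomials as components.
\end{remark}

\section{Proof of Theorems~\ref{th:unif} and~\ref{th:mean}}

\subsection{A model flow}
Our model flows are conjugates of rotations, a device which goes back to Anosov and Katok \cite{AK}. The conjugacy comes from the following standard consequence of the disc theorem \cite{Palais} and of Moser's argument \cite{Moser}.

\begin{lemma}\label{lem:ext}
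Let $M$ be a smooth ball and let $O\subset\R^3$ be a bounded connected open set with $|O|>|M|$. Let $Q$ be a finite, possibly empty, union of disjoint smooth balls in the interior of $M$. For every conservative embedding $h_0$ of $Q$ into $O$, there is a conservative embedding $h$ of $M$ into $O$ equal to $h_0$ near $Q$.
\end{lemma}

\begin{proof}
Enlarge $M$ slightly, keeping $|M|<|O|$. Removing finitely many disjoint smooth balls from $O$ leaves it connected. Starting from any orientation-preserving embedding of $M$ into $O$, we apply the disc theorem successively to slightly enlarged components of $Q$. This gives an orientation-preserving embedding $h_1:M\to O$ equal to $h_0$ near $Q$.

As $|M|<|O|$, the image of Lebesgue measure under $h_1$ extends to a smooth positive density $\varrho$ on $O$, of mass $|O|$ and equal to $1$ outside a compact set. The function $\varrho-1$ has zero integral and compact support in the connected open set $O\setminus h_0(Q)$. It is therefore the divergence of a field compactly supported there. Moser's argument gives a diffeomorphism $h_2$ of $O$, equal to the identity near $h_0(Q)$, which sends $\varrho\,dx$ to $dx$. We take $h:=h_2\circ h_1$.
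\end{proof}

Now let $M$ be a round ball centered at $0$ with $|M|<|\Omega|$, and let $R$ be the rotation of angle $2\pi/n$ about the vertical axis. Given $Q$ and $h_0$ as in the lemma, with $O=\Omega$, let $X$ be the image under $h$ of the field
\[
\frac{2\pi}{n}\,\xi(|x|)\,e_3\times x,
\]
where $\xi(|x|)$ is smooth, equals $1$ on $Q$ and vanishes near $\partial M$. Extended by zero, $X$ belongs to $C_c^\infty(\Omega;\R^3)$. It is divergence-free, and
\begin{equation}\label{eq:conj}
\phi^X_1\circ h=h\circ R\quad\text{on }Q .
\end{equation}

\subsection{Proof of Theorem~\ref{th:unif}}
Take $n=2$ and $2|B_0|<|M|<|\Omega|$. By Lemma~\ref{lem:ext}, there is a conservative embedding $k$ of $B_0$ into the interior of the half-ball $M\cap\{x_1\ge0\}$. Let $Q:=k(B_0)\cup Rk(B_0)$. Define $h_0:=k^{-1}$ near $k(B_0)$, and $h_0:=f\circ k^{-1}\circ R^{-1}$ near $Rk(B_0)$. This is a conservative embedding of $Q$, because $B_0\cap B_1=\emptyset$. By \eqref{eq:conj}, $\phi^X_1=f$ on $B_0$. It remains to apply Theorem~\ref{th:flow} with $K=B_0$. \qed

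\subsection{Proof of Theorem~\ref{th:mean}}
We approximate $f$ by a cyclic permutation, in the spirit of Lax \cite{Lax71}. Let $\delta>0$ be small. Partition $\Omega$ into finitely many measurable sets $C_i$ of diameter at most $\delta$, and put $m_{ij}:=|C_i\cap f^{-1}(C_j)|$. This matrix is balanced, meaning that $\sum_jm_{ij}=\sum_jm_{ji}$ for all $i$. Balanced matrices form a space defined by rational equations, which contains the constant matrices. Hence there are $v>0$ and a balanced matrix of positive integers $(n_{ij})$ such that
\[
\sum_{i,j}|n_{ij}v-m_{ij}|\le\delta,\qquad nv<|\Omega|,\qquad\text{where }n:=\sum_{i,j}n_{ij}.
\]
The directed graph with $n_{ij}$ edges from $i$ to $j$ has an Eulerian circuit $(i_l)_{l\in\Z/n\Z}$. For each $l$, writing $(i,j)=(i_l,i_{l+1})$, choose a set $E_l\subset C_i\cap f^{-1}(C_j)$ of volume $\min(v,m_{ij}/n_{ij})$, in such a way that the $E_l$ are disjoint. Then $\sum_l|E_l|\ge|\Omega|-\delta$.

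By regularity of Lebesgue measure and Vitali's covering theorem, there are disjoint sets $F_l\subset\Omega$, each a finite union of disjoint closed round balls, such that
\[
|F_l|<v,\qquad\sum_l|E_l\cap F_l|\ge|\Omega|-2\delta .
\]
Take $M$ of volume $nv$, and divide its interior into $n$ open sectors $S_l$ with $RS_l=S_{l+1}$. Applying Lemma~\ref{lem:ext} to one ball after another, we get a conservative embedding $k$ of $\bigcup_lF_l$ with $k(F_l)\subset S_l$. Let $Q:=k(\bigcup_lF_l)$ and $h_0:=k^{-1}$, and consider the corresponding $h$ and $X$.

We have $F_l\subset h(S_l)$ and $|h(S_l)|=v$, so that $\sum_l|h(S_l)\setminus E_l|\le2\delta$. By \eqref{eq:conj}, $\phi^X_1(F_l)\subset h(S_{l+1})$. Hence, outside a set of volume at most $4\delta$, each $x\in\Omega$ satisfies $x\in E_l$ and $\phi^X_1(x)\in E_{l+1}$ for some $l$. For such an $x$, both $f(x)$ and $\phi^X_1(x)$ lie in $C_{i_{l+1}}$. Thus
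\[
\|\phi^X_1-f\|_{L^1(\Omega)}\le\delta\,(|\Omega|+4\diam\Omega),
\]
and Theorem~\ref{th:flow} gives the first assertion.

For the second one, take a measure-preserving $f$ which sends almost every point of $E$ into $E'$. Let $\varphi$ be a Lipschitz function with $\|\varphi-\mathbf 1_{E'}\|_{L^1}\le\delta$. Since $f$ and $\phi^u_1$ preserve volume,
\[
\tfrac12|\phi^u_1(E)\,\triangle\,E'|=\int_E\big(\mathbf 1_{E'}\circ f-\mathbf 1_{E'}\circ\phi^u_1\big)\,dx\le2\delta+\operatorname{Lip}(\varphi)\,\|\phi^u_1-f\|_{L^1(K)} .
\]
By the first assertion, this can be made arbitrarily small. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

The fields $u_n$ are biharmonic. If they are locally bounded in an open set, a subsequence converges there in $C^\infty_{\rm loc}$. The limit has the same flow as $X$ for short times, so it equals $X$, and $\Delta^2X=0$ in that set. If $\Delta^2X=0$ in all of $\Omega$, then $X=0$, since its support is compact.

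\step{Proof of (i).}
Let $S\subset\Omega$ be compact. There is $t_0>0$ such that $|D\phi^{u_n}_t-\Id|\le1/2$ on $S$, for $t\le t_0$ and $n$ large. The identity
\[
\phi^{u_n}_{t_0}(x)-x=\int_0^{t_0}D\phi^{u_n}_t(x)\,u_n(x)\,dt
\]
then gives $|u_n|\le2\diam\Omega/t_0$ on $S$. Hence $X=0$.

\step{Proof of (ii).}
Let $X(x_0)\ne0$. In a fixed disc around $x_0$, write $u_n=\nabla^\perp\psi_n$, with $\psi_n$ biharmonic and $\psi_n(x_0)=0$. Choose $t_0\in(0,1/2]$ and a smaller closed disc $S$ centered at $x_0$, such that $\phi^X_t(S)$ stays in the first disc for $t\le2t_0$ and is disjoint from $S$ for $t\in[t_0,2t_0]$. For large $n$ the same holds for $u_n$. No point of $S$ is then stationary for $u_n$, nor periodic with period at most $t_0$, since a multiple of the period would lie in $[t_0,2t_0]$.

Let $y\in S$, and let $x(s)$ parameterize the segment $[x_0,y]$. Let $J$ be the set of parameters at which $\psi_n(x(s))$ takes for the first time a value between $0$ and $\psi_n(y)$. Since $\psi_n$ is constant along trajectories, the map $(s,t)\mapsto\phi^{u_n}_t(x(s))$ is injective on $J\times[0,t_0)$. Its Jacobian has modulus $|(\psi_n\circ x)'(s)|$. It follows that
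\[
t_0\,|\psi_n(y)|\le|\Omega| .
\]
So $\psi_n$ is bounded on $S$, and $u_n$ is locally bounded in the interior of $S$. We have shown that $\Delta^2X=0$ on $\{X\ne0\}$. This also holds in the interior of $\{X=0\}$, hence everywhere by continuity.

\step{Proof of (iii).}
Take two distinct interior points $x,x'$ of $B$. By Lemma~\ref{lem:ext}, there is a conservative embedding $f$ of $B$ into $\Omega$ which exchanges them, with $Df(x)=\Id$ and $Df(x')=\operatorname{diag}(2,2,1/4)$. Then $x$ is a nondegenerate fixed point of $f^2$. Let $S$ be a small closed ball around $x$, containing no other fixed point of $f^2$, such that $S$ and $f(S)$ are disjoint and lie in the interior of $B$.

Suppose that $\phi^u_1$ is close enough to $f$ on $B$. By degree theory, $\phi^u_2$ has a fixed point $y\in S$, and it has none on $\partial S$. The whole orbit of $y$ consists of fixed points of $\phi^u_2$. This orbit joins $y$ to $\phi^u_1(y)\notin S$, so it meets $\partial S$, a contradiction. \qed

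\section{A final remark}

One can restore the inertia of the fluid, provided that one waits long enough. Fix a viscosity $\nu>0$ and an admissible field $u$. For large $\Theta$, the Schauder estimates for the Stokes system and the contraction principle give a solution of
\begin{equation}\label{eq:NS}
(v\cdot\nabla)v-\nu\Delta v+\nabla q=0,\quad\Div v=0\ \text{ in }\Omega,\qquad v=u/\Theta\ \text{ on }\partial\Omega,
\end{equation}
such that $\Theta v=u+O(1/\Theta)$ in $C^{2,1/2}(\overline\Omega)$. Hence $\phi^v_{\Theta t}=\phi^{\Theta v}_t$ tends to $\phi^u_t$ as $\Theta\to\infty$, uniformly for $t\in[0,1]$ and on any compact set that $u$ keeps in $\Omega$. This proves the following.

\begin{theorem}
Let $\nu>0$. Theorems~\ref{th:flow}, \ref{th:unif} and~\ref{th:mean} remain true with $\phi^u_t$ replaced by $\phi^v_{\Theta t}$, where $v$ is a steady solution of the Navier--Stokes equation with viscosity $\nu$ which vanishes on $\partial\Omega\setminus\Sigma$, and $\Theta$ is any sufficiently large time, depending on $\nu$, $\eps$ and the data.
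\end{theorem}

\end{document}
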